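# When Soft Updating Destabilizes a Team: Sharp Thresholds for Gradual Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

In Soft Decentralized Expected SARSA (SDES), introduced by Martucci, Meylahn, Arslan and Yüksel, $\epsilon$-greedy agents move their Q-values toward best-response Q-values at a policy learning rate $\alpha$. We ask whether this gradual adaptation can obstruct learning when all agents share one reward. In turn-based teams, where every equilibrium is optimal, the answer changes at the discount factor $\gamma_c=1/(2-\epsilon)$. For $\gamma\le\gamma_c$, the dynamics with exact targets reach the optimum in $O(1/\alpha)$ batches, even without inertia. For every $\gamma>\gamma_c$, there is a two-player team in which, with high probability over the random initialization, play is nearly the worst possible for $e^{\Omega(1/\alpha)}$ batches, and forever without inertia. Hard updating solves the same team at a geometric rate. Without inertia, the learning rates near one that are safe for two players form an interval of length $\Theta((1-\gamma)^2)$. With simultaneous moves, the exponential slowdown occurs at every $\gamma>0$. Evaluating the acting policy in place of the best response restores the $O(1/\alpha)$ bound in all teams.

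## 1 Introduction

Soft updating is usually adopted to make learning more stable. Martucci et al. (2026) added it to Decentralized Q-learning (Arslan and Yüksel, 2017) and obtained SDES. They showed that convergence in weakly acyclic stochastic games survives this change. They also showed, in a repeated Prisoner's Dilemma, that the policy learning rate $\alpha$ affects which equilibrium is learned.

These two results involve very different time scales. The selection analysis follows deterministic dynamics that move a constant distance in about $1/\alpha$ batches. The convergence proof waits for one agent to update about $1/\alpha$ times while inertia freezes the others, which takes $e^{\Theta(1/\alpha)}$ batches. The authors leave open whether inertia can be dropped in suitable classes of games.

In this paper, we ask which time scale is the true one for a *team*, in which all agents receive the same reward. The most favorable case is a turn-based team, that is, a Markov decision process (MDP) whose states are divided among the agents. It has no conflict of interest and no inferior equilibrium, and two agents who use hard updates solve it at a geometric rate.

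We show that both time scales occur in this class, and that they are separated exactly by

$$\gamma_c=\frac1{2-\epsilon}.$$

The slow regime arises from procrastination. Each target assumes that the agent will respond optimally from the next step onward. While the partner's policy keeps moving, every particular response looks poor on average, but postponing the response looks good. The agent therefore postpones indefinitely. Above $\gamma_c$, two agents can keep each other in this condition.

### 1.1 Related Work

**Provably Convergent Learning in Teams.** Arslan and Yüksel (2017) prove convergence for hard updates with inertia, and Gao et al. (2021) give finite-sample bounds. For soft updates, the proof of Martucci et al. (2026) yields an upper bound of $e^{O(1/\alpha)}$ batches. We know of no earlier matching lower bound. With a single state, soft updating is close to joint strategy fictitious play with fading memory (Marden et al., 2009). Fictitious play converges in static teams (Monderer and Shapley, 1996), and variants of it converge in stochastic teams (Baudin and Laraki, 2022; Sayin, 2022). The exponential lower bound of Panageas et al. (2023) is in the number of actions. In our lower bounds the game is fixed and $\alpha$ varies.

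**Optimistic Policy Iteration.** A single agent that averages the values of its greedy policies converges for every $\gamma$ if all entries are updated at one rate (Tsitsiklis, 2002). Equal rates within each state suffice for Q-values (Oliviers and Vinnicombe, 2026). Delattre and Fournier (2025) prove convergence for general rates when $\gamma<1/2$ and give a counterexample for $\gamma>1/2$. Our Theorem 1(i) adapts their $\gamma/(1-\gamma)$ contraction. Their counterexample, and those of Bertsekas and Tsitsiklis (1996), Oliviers and Vinnicombe (2026) and Chen (2026), rely on unequal update rates. Ours apply when all entries of all agents are updated simultaneously, at one rate and without noise.

**Dynamical Systems and Averaged Values.** Our construction contains a negative feedback loop of the type studied by Glass and Pasternack (1978). The tendency of averaged optimal Q-values to favor stalling is familiar from the $Q_{\mathrm{MDP}}$ heuristic (Littman et al., 1995). There the uncertainty is part of the environment, whereas here the learners generate it.

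### 1.2 Contributions

1. Theorems 1 and 2 identify $\gamma_c$ as the exact boundary between $O(1/\alpha)$ and worst-case $e^{\Theta(1/\alpha)}$ learning times in turn-based teams. It is also the exact boundary for dropping inertia at small $\alpha$ in this class. The lower bound holds for SDES itself, with a batch size independent of $\alpha$.
2. Theorems 1 and 3 show that two agents without inertia tolerate a softness $1-\alpha$ of order $(1-\gamma)^2$, and no more.
3. Theorem 4 shows that with simultaneous moves no positive discount factor is safe, even with four states and two actions.
4. Theorem 5 shows that changing the target removes the slowdown in every team.

## 2 Setting

### 2.1 Notation and Definitions

A *team* is a finite $N$-player stochastic game with states $\mathcal S$, action sets $\mathcal A_i$, transition function $p$, discount factor $\gamma\in[0,1)$ and a common reward $r$ with $|r|<R_{\max}$. We put $R=R_{\max}/(1-\gamma)$. As in Martucci et al. (2026), we assume throughout that every state can be reached from every state under some sequence of action profiles.

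Fix $\epsilon\in(0,1)$. The *$\epsilon$-greedy policy* with base policy $g_i:\mathcal S\to\mathcal A_i$ plays $g_i(s)$ with probability $1-\epsilon$ and a uniformly random action otherwise. Let $\Pi^\epsilon$ be the finite set of profiles of such policies, and let $V^\pi$ be the value of $\pi\in\Pi^\epsilon$. The statewise maximum and minimum of $V^\pi$ are $V^*$ and $V_{\min}$. The best-response value and the *target* of player $i$ are

$$V_i^{\pi_{-i}}=\max_{\pi_i}V^{(\pi_i,\pi_{-i})},\qquad q_i^{\pi_{-i}}(s,a_i)=\mathbb E_{\pi_{-i}}\Big[r(s,\boldsymbol a)+\gamma\sum_{s'}p(s'|s,\boldsymbol a)V_i^{\pi_{-i}}(s')\Big],$$

where the maximum is over $\epsilon$-greedy policies. A profile is an *$\epsilon$-greedy Nash equilibrium* ($\epsilon$-NE) if $V^\pi=V_i^{\pi_{-i}}$ for all $i$. It is *optimal* if $V^\pi=V^*$.

**Definition 1 (Turn-based team).** A team is *turn-based* if $\mathcal S$ is partitioned into sets $\mathcal S_i$ such that, at $s\in\mathcal S_i$, rewards and transitions depend only on the action of the *owner* $i$.

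In a turn-based team, an $\epsilon$-NE satisfies the Bellman optimality equation at every state. The $\epsilon$-NE are therefore exactly the optimal profiles.

### 2.2 Illustrative Environment

Put

$$\rho=\frac{\gamma(1-\epsilon)}{1-\gamma},\qquad \beta=\frac{\rho}{1+\rho}=\frac{\gamma(1-\epsilon)}{1-\gamma\epsilon}.$$

The conditions $\gamma>\gamma_c$, $\rho>1$ and $\beta>1/2$ are equivalent.

**Definition 2 (Skeleton).** A *skeleton* is a two-player turn-based team with discount factor $\beta$, no exploration, state-dependent action sets and nonnegative costs to be minimized. Every state has an action *wait*, which costs $1-\beta$ and leaves the state unchanged.

For a deterministic profile $\pi$ of a skeleton and $s\in\mathcal S_i$, let $Q^\pi(s,a)$ be the cost of playing $a$ and then responding optimally to $\pi_{-i}$. Lemma 1 realizes every skeleton, to any accuracy, as an $\epsilon$-greedy team with discount factor $\gamma$.

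Our skeletons also have *pass* actions, which hand control to the partner at no cost, and *escape* actions, which jump to a chosen state of the partner. The threshold can be seen heuristically as follows. Suppose that escapes are free, and that the partner always passes somewhere but passes at each given state only rarely. A best response escapes to the passing state, so the agent's own states have continuation cost $0$. Waiting then appears to cost $1-\beta$, although waiting forever costs $1$. Each particular escape usually meets a waiting partner, and costs about $\beta$ on average. Thus waiting is preferred when $\beta>1/2$.

### 2.3 Algorithm

We study the *Soft Inertial $\epsilon$-greedy Best-Response Dynamics* (SI$\epsilon$BRD) of Martucci et al. (2026). The entries of the tables $q_i^0$ are independent and uniform on $[-R,R]$. The policy $\pi_i^t$ is $\epsilon$-greedy for $q_i^t$, with ties broken in a fixed order, and

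$$q_i^{t+1}=q_i^t+\alpha\,\xi_i^t\,(\hat q_i^t-q_i^t),\qquad \hat q_i^t=q_i^{\pi_{-i}^t}.\tag{1}$$

The $\xi_i^t$ are independent Bernoulli variables with mean $1-\lambda$, where $\lambda\in[0,1)$ is the inertia. Hard updating is the case $\alpha=1$. Let $\tau$ be the first time at which $\pi^t$ is an $\epsilon$-NE. We divide time into *rounds*, each ending as soon as every player has updated during it.

In SDES, $\hat q_i^t$ is instead an Expected SARSA estimate, with entries in $[-R,R]$, from a batch of $K$ steps. We use one fact about it, the within-batch concentration lemma of Martucci et al. (2026, Appendix B.1). For every $\zeta>0$ and all sufficiently large $K$, we have $\|\hat q_i^t-q_i^{\pi^t_{-i}}\|_\infty\le\zeta$ with probability at least $1-\zeta$, whatever the state and tables at the start of the batch.

## 3 Results

All statements concern the SI$\epsilon$BRD unless SDES is named. The proofs are in Appendix A.

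### Fast Convergence

**Theorem 1.** *Consider a turn-based team, and suppose that either*

*(i) $\gamma\le\gamma_c$ and $\alpha\in(0,1]$, or*

*(ii) $N=2$ and $0\le 1-\alpha\le(1-\gamma)^2/4$.*

*There is a constant $C$, depending only on the team and $\epsilon$, such that for all initial tables and update schedules the profile becomes optimal within $C/\alpha$ rounds and stays optimal. In particular, $\mathbb E\tau\le NC/(\alpha(1-\lambda))$ for every $\lambda\in[0,1)$.*

### Exponential Slowdown above the Threshold

**Theorem 2.** *Let $\epsilon\in(0,1)$, $\gamma\in(\gamma_c,1)$ and $\eta\in(0,1)$. There are a two-player turn-based team, a reward bound $R_{\max}$ and a state $z$ with the following property. For every $\lambda\in[0,1)$ there is $c>0$ such that, for all sufficiently small $\alpha$, with probability at least $1-\eta$,*

$$V^{\pi^t}(z)<V_{\min}(z)+\eta\,\big(V^*(z)-V_{\min}(z)\big)\qquad\text{for all }t\le e^{c/\alpha}.\tag{2}$$

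*If $\lambda=0$, the inequality holds for all $t$. Statement (2) also holds for SDES with any batch size $K\ge K_0$, where $K_0$ does not depend on $\alpha$ or $\lambda$.*

*Proof sketch.* Four states form a feedback loop whose actions oscillate. Each player also owns many *gates*, and a gate passes when the running average of the oscillation is near a value assigned to it. Some gate of each player is then always passing, while each gate passes rarely. By the mechanism of Section 2.2, nobody escapes. The passing gates also fix the continuation costs that keep the loop running. Inertia and sampling noise can break this pattern only through a deviation of probability $e^{-\Omega(1/\alpha)}$.

The order of the exponent is optimal, by the block argument of Martucci et al. (2026). If a player who is not best responding updates alone for $O(1/\alpha)$ batches, it reaches a best response and $\sum_sV^\pi(s)$ increases. At most $|\Pi^\epsilon|$ such blocks lead to an $\epsilon$-NE. Hence $\mathbb E\tau\le e^{O(1/\alpha)}$ in every team when $\lambda\in(0,1)$, and the team of Theorem 2 has $\mathbb E\tau=e^{\Theta(1/\alpha)}$.

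### Influence of the Policy Learning Rate

Without inertia, failure does not require a small $\alpha$.

**Theorem 3.** *Let $\alpha,\epsilon,\gamma\in(0,1)$ satisfy $1-\alpha>\min\{1/\rho,\;6/\rho^2\}$, and let $\lambda=0$. There is a two-player turn-based team in which $\tau=\infty$ on a nonempty open set of initial tables.*

Call $\alpha$ *safe* if the dynamics with $\lambda=0$ converge to the optimum from all initial tables in all two-player turn-based teams. By Theorems 1(ii) and 3, the maximal interval of safe rates containing $1$ has length between

$$\frac{(1-\gamma)^2}{4}\qquad\text{and}\qquad\frac{6\,(1-\gamma)^2}{\gamma^2(1-\epsilon)^2}.$$

Only $\alpha=1$ is safe at every discount factor. For $\gamma=0.99$ and $\epsilon=0.1$, the rate $\alpha=0.999$ is already unsafe.

### Simultaneous Moves

**Theorem 4.** *For all $\epsilon,\gamma\in(0,1)$ there are $p_0>0$ and a two-player team, with four states and two actions per player, with the following property. For every $\lambda\in[0,1)$ there is $c>0$ such that $\mathbb P(\tau>e^{c/\alpha})\ge p_0$ for all sufficiently small $\alpha$. If $\lambda=0$, then $\mathbb P(\tau=\infty)\ge p_0$ for these $\alpha$.*

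### Evaluating the Acting Policy

SDES uses the valuation policy in its Expected SARSA backup. Using the acting policy instead changes the target to

$$\tilde q_i^{\,\pi}(s,a_i)=\mathbb E_{\pi_{-i}}\Big[r(s,\boldsymbol a)+\gamma\sum_{s'}p(s'|s,\boldsymbol a)V^\pi(s')\Big].$$

**Theorem 5.** *In any team, let $\alpha,\lambda\in(0,1)$ and use $\hat q_i^t=\tilde q_i^{\,\pi^t}$ in (1). Almost surely the profile is eventually a constant $\epsilon$-NE, and $\mathbb E\tau\le C/\alpha$ with $C$ independent of $\alpha$.*

The two targets coincide when $\gamma=0$. Theorems 4 and 5 therefore show that the threshold for general teams is zero.

## 4 Discussion

*Basins of attraction:* In the team of Theorem 2, the inertial dynamics reach the optimum almost surely for every $\alpha$. For small $\alpha$, the deterministic dynamics reach it from at most a fraction $\eta$ of the initial tables. The basins of the deterministic dynamics therefore need not describe the stochastic basins, even in teams.

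*Robustness:* The proof of Theorem 2 uses the targets only up to a small error, so (2) persists under small perturbations of the rewards and transitions. The trap does not depend on ties between actions.

*Limitations.* The negative results are worst-case statements. The team in Theorem 2 grows as $\gamma\downarrow\gamma_c$ or $\eta\downarrow0$, and its initialization range is wide compared with the spread of its rewards. The team in Theorem 3 depends on $\alpha$, and the safe interval is determined only up to a constant factor for fixed $\epsilon$. Theorems 1, 3, 4 and 5 are stated for exact targets.

## 5 Conclusion

Soft updating can prevent agents with a common goal from solving a problem that hard updating solves quickly. In turn-based teams this is possible exactly when $\gamma(2-\epsilon)>1$. The cause is that each target presumes a response which the agent does not carry out. Evaluating the policy that is actually played removes the effect.

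## Appendix A. Proofs

### A.1 Proof of Theorem 1

For an action $a$ of the owner of $s$, put

$$q^*(s,a)=r(s,a)+\gamma\sum_{s'}p(s'|s,a)V^*(s'),\qquad \Delta(s,a)=\max_{a'}q^*(s,a')-q^*(s,a).$$

If $g(s)$ denotes the owner's base action under $\pi$, the Bellman equations give

$$V^*(s)-V^\pi(s)=(1-\epsilon)\,\mathbb E^\pi_s\sum_{k\ge0}\gamma^k\Delta(s_k,g(s_k)).\tag{3}$$

For $s\in\mathcal S_i$, let $f^t(s)$ be the span (maximum minus minimum) of $q^*(s,\cdot)-q_i^t(s,\cdot)$, and let $F^t=\max_sf^t(s)$. Then $F^0\le4R$, and every owner's base action at time $t$ has gap $\Delta\le F^t$. By (3), $\pi^t$ is optimal once $F^t$ is below the smallest positive gap. Also, for $s\in\mathcal S_i$,

$$0\le q^*(s,a)-q_i^{\pi^t_{-i}}(s,a)\le\gamma\ell_i^t,\qquad \ell_i^t:=\|V^*-V_i^{\pi^t_{-i}}\|_\infty.\tag{4}$$

*Case (i).* Let $\rho'$ be the maximum of

$$\gamma(1-\epsilon)\,\mathbb E_s^\pi\sum_{k\ge0}\gamma^k\mathbf 1\{s_k\notin\mathcal S_i\}$$

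over all $s$, $\pi$ and $i$ with $\mathcal S_i\ne\emptyset$. Every $\epsilon$-greedy profile induces an irreducible chain, and $\rho\le1$. Hence $\rho'<1$.

Apply (3) to the profile in which $i$ uses base actions of gap zero and the others follow $\pi^t_{-i}$. This gives $\gamma\ell_i^t\le\rho'F^t$. By (4), an update of player $i$ yields $f^{t+1}(s)\le(1-\alpha(1-\rho'))F^t$ on $\mathcal S_i$. Thus $F^t$ never increases, and it shrinks by this factor in every round.

*Case (ii).* We use the standard estimate for approximate policy iteration (Bertsekas and Tsitsiklis, 1996). Let $Z^t=\max\{F^t,\ell_1^t,\ell_2^t\}$, and suppose that player 1 updates at time $t$. By (4) and $\alpha\ge1/2$, we have $f^{t+1}(s)\le\frac{1+\gamma}2Z^t$ on $\mathcal S_1$.

Put $V=V_1^{\pi_2^t}$. Let $T$ be the optimal Bellman operator over $\Pi^\epsilon$, and $T_\pi$ the operator of a profile $\pi$. At each state of $\mathcal S_1$, the difference

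$$q_1^{t+1}-q_1^{\pi_2^t}=(1-\alpha)\big(q_1^t-q_1^{\pi_2^t}\big)$$

has span at most $d:=2(1-\alpha)Z^t$. Let $\pi'$ combine $\pi_1^{t+1}$ with a policy of player 2 that is $\epsilon$-greedy for $V$. Then $T_{\pi'}V\ge TV-d\ge V-d$, since $V$ is the value of a profile. Iterating $T_{\pi'}$ gives $V^{\pi'}\ge TV-d/(1-\gamma)$. Therefore

$$\ell_2^{t+1}\le\gamma\ell_1^t+\frac d{1-\gamma}\le\frac{1+\gamma}2Z^t.$$

The spans on $\mathcal S_1$ and the number $\ell_2$ change only when player 1 updates. The same argument applies to player 2. Hence $Z^t$ never increases, and it shrinks by the factor $(1+\gamma)/2$ in every round.

In both cases $O(1/\alpha)$ rounds suffice. The expected length of a round is at most $N/(1-\lambda)$. ∎

### A.2 Three Lemmas

Given a skeleton, replace each action other than wait by a fixed positive number of identical copies. Add copies of wait until every state has $M$ actions. Give both players this action set, with the non-owner's action having no effect. With rewards equal to minus the costs, discount factor $\gamma$ and exploration rate $\epsilon$, this is a turn-based team $G_M$. The owners' base actions in a profile $\pi$ of $G_M$ form a skeleton profile, which we also call $\pi$.

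**Lemma 1 (Exploration).** *As $M\to\infty$, uniformly in $\pi$, the negated targets $-q_i^{\pi_{-i}}(s,a)$ with $s\in\mathcal S_i$ converge to $Q^\pi(s,a)+k_0$ for a constant $k_0$. The costs $-V^\pi(s)$ converge to a fixed increasing affine function of the skeleton costs of $\pi$.*

*Proof.* Fix $i$ and $\pi_{-i}$. Let $Q(s,a)$ be the cost in $G_M$ when the owner of $s$ plays $a$ and player $i$ then responds optimally. Copies have equal values, so $Q$ is indexed by skeleton actions. Writing $\mathsf c$ for the stage cost,

$$Q(s,a)=\mathsf c(s,a)+\gamma\sum_{s'}p(s'|s,a)W(s'),\qquad W(s)=(1-\epsilon)U(s)+\epsilon\sum_a\mu_M(a|s)Q(s,a).$$

Here $\mu_M(a|s)$ is the fraction of actions that are copies of $a$. The number $U(s)$ is $\min_aQ(s,a)$ on $\mathcal S_i$ and $Q(s,\pi(s))$ elsewhere.

This is the fixed-point equation of a $\gamma$-contraction that depends continuously on $\mu_M$, and $\mu_M$ tends to the point mass at wait. In the limit, $W=(1-\epsilon)U+\epsilon(1-\beta+\gamma W)$. Equivalently, $\gamma W=\beta U+(1-\beta)k_0$ with $k_0=\gamma\epsilon/(1-\gamma\epsilon)$. So $Q-k_0$ solves the skeleton's Bellman equation.

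Taking $U(s)=Q(s,\pi(s))$ at all states proves the second claim. Uniformity holds because there are finitely many skeleton profiles. ∎

From now on, $\bar\alpha=\alpha(1-\lambda)$ and $w_t=(1-\bar\alpha)^t$. At time $t$, an earlier time $n$ has *weight* $\bar\alpha(1-\bar\alpha)^{t-1-n}$. These weights sum to $1-w_t$.

**Lemma 2 (Averaging).** *Fix $\zeta>0$, $\lambda\in[0,1)$ and a set of table entries. Suppose that in (1), on these entries, $|\hat q^t|\le R$ and the conditional mean of $\hat q^t$ given the past is within $\zeta$ of a function $\phi(\pi^t)$. Define*

$$\bar q^0=q^0,\qquad \bar q^{t+1}=(1-\bar\alpha)\bar q^t+\bar\alpha\phi(\pi^t).$$

*There is $c>0$ such that $|q^t-\bar q^t|\le2\zeta$ on these entries for all $t\le e^{c/\alpha}$, with probability tending to one as $\alpha\to0$, uniformly in $q^0$. For exact targets and $\lambda=0$, the bound holds surely for all $t$.*

*Proof.* Let $\mathbb E_t$ denote conditional expectation at the start of batch $t$. For each entry,

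$$q^{t+1}=(1-\bar\alpha)q^t+\bar\alpha\,\mathbb E_t\hat q^t+D_t,$$

where $D_t$ is a martingale difference with $|D_t|\le4R\alpha$. Hence $|q^t-\bar q^t|\le\zeta+|\sum_{n<t}(1-\bar\alpha)^{t-1-n}D_n|$. By the Azuma–Hoeffding inequality, the last term exceeds $\zeta$ with probability at most $2e^{-2c/\alpha}$, where $c=\zeta^2(1-\lambda)/(64R^2)$. Take a union bound over times and entries. For exact targets and $\lambda=0$, we have $D_t=0$. ∎

**Lemma 3 (Oscillation).** *Let $H\ge1$ and $0<\bar\alpha\le\delta\le1/200$. Put $L=1+\log(1+H)$, $\nu=0.3e^{-12L}$ and $T_0=\lceil6L/\bar\alpha\rceil$. For $m\in\mathbb Z$, let $b_m(t)\in\{\pm1\}$ and $y_m(t)\in\mathbb R$ satisfy $b_{m+4}=-b_m$, $y_{m+4}=-y_m$ and*

$$y_m(t+1)=(1-\bar\alpha)y_m(t)+\bar\alpha b_m(t),\qquad b_{m+1}(t)=\operatorname{sgn}y_m(t)\ \text{ whenever }|y_m(t)|>\delta.\tag{5}$$

*Suppose that $y_0(0),\dots,y_3(0)\in[1/2,H]$. Then:*

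*(a) Time splits into stages $[t_m,t_{m+1})$, $m\ge4$, with $t_4=0$, each of length at most $L/\bar\alpha$. Stage $m$ begins with a steady part $[t_m,t'_m)$ on which $b_{m-3}=\dots=b_m=1$. Moreover, $(1-\bar\alpha)^{t'_m-t_m}\le0.7$ and $t_{m+1}-t'_m\le4\delta/\bar\alpha$.*

*(b) At every time $t\ge T_0$, each sign of each $b_m$ has total weight at least $\nu$. Also $w_{T_0}\ge e^{-13L}$.*

*Proof.* (a) We maintain the following invariant at time $t_m$, which holds at $t_4=0$:

$$y_{m-1}>\delta,\qquad y_{m-2}\ge\tfrac14,\qquad y_{m-3}\ge\tfrac25,\qquad y_{m-4}=-y_m\ge\tfrac12.$$

Let $t'_m$ and $t_{m+1}$ be the first later times at which $y_m\ge-\delta$ and $y_m>\delta$, respectively.

Before $t'_m$, the numbers $y_{m-4},\dots,y_{m-1}$ stay above $\delta$. Thus $b_{m-3}=\dots=b_m=1$, and each of $1-y_{m-3},\dots,1-y_m$ is multiplied by $1-\bar\alpha$ at every step. Since $1-y_m$ falls from at least $3/2$ to at most $1+\delta$, the total factor is at most $0.67$. So at time $t'_m$,

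$$y_{m-1}\ge0.33,\qquad y_{m-2}\ge0.49,\qquad y_{m-3}\ge0.59.$$

During the next $4\delta/\bar\alpha$ steps, these lower bounds fall by at most $8\delta\le0.04$. Hence $b_m$ stays equal to $1$, and $y_m$ rises by at least $\bar\alpha(1-\delta)$ per step until it exceeds $\delta$. This takes at most $1+2\delta/(\bar\alpha(1-\delta))\le4\delta/\bar\alpha$ steps, so the invariant holds at $t_{m+1}$. Finally, $|y_m|\le H$ gives $\bar\alpha(t'_m-t_m-1)\le\log(1+H)$, which bounds the stage length.

(b) The last $6L/\bar\alpha$ time units contain five complete consecutive stages. Every bit has opposite signs on the steady parts of the first and the fifth. Each steady part contains at least $0.3/\bar\alpha$ times, each of weight at least $\bar\alpha e^{-12L}$, because $1-\bar\alpha\ge e^{-2\bar\alpha}$. The same inequality gives the bound on $w_{T_0}$. ∎

The lemma also applies to finite sequences, since they can be continued by an exact sign rule.

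### A.3 Proof of Theorem 2

**The skeleton.** We have $\beta>1/2$. Put $H=(32/\eta)\log(32/\eta)$, and take $L$, $\nu$ and $T_0$ from Lemma 3. Choose $h\le\nu(2\beta-1)/30$ with $1/h\in\mathbb N$. Put $\delta=h/10$ and $H'=1+e^{13L}$. The parameter $\kappa>0$ is taken sufficiently small in terms of $\beta$ and $h$. Constants in $O(\cdot)$ depend only on $\beta$.

Player $i$ owns a state $z_i$ and one *gate* for each $\omega\in\{-1,-1+h,\dots,1\}$. There are also four *loop states*: player 1 owns $x_1,x_3$, and player 2 owns $x_2,x_4$. Each gate and loop state *reads* one loop state of the partner. The state $x_m$ reads $x_{m-1}$, where $x_0=x_4$. The gates of player 1 read $x_2$, and those of player 2 read $x_1$.

Consider a state of player $i$, whose partner is $j$. It has one *escape* for each gate of $j$, which moves to that gate at no cost. Its remaining actions, called *working* actions, have parameters $\sigma\in[0,2]$ and $d\in[-2,0]$. With $f=1-\beta+\kappa(d-\sigma)$, they are of two types.

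- $\mathrm{hold}(\sigma,d)$ costs $f$. It moves to the state that is read with probability $2\kappa\sigma/\beta$, and otherwise stays.
- $\mathrm{pass}(\sigma,d)$ costs $0$. It moves to the state that is read with probability $2\kappa\sigma/\beta$, moves to $z_j$ with probability $f/\beta$, and otherwise stays.

These are valid probabilities for small $\kappa$, because $1-\beta<\beta$. Wait is $\mathrm{hold}(0,0)$. The working actions are assigned as follows.

| State | Holds | Pass |
|---|---|---|
| $z_i$ | wait | none |
| $x_2,x_3,x_4$ | wait | $\mathrm{pass}(1,0)$ |
| $x_1$ | wait, $\mathrm{hold}(1,-1)$ | $\mathrm{pass}(0,-1)$ |
| gate $\omega$ | wait, $\mathrm{hold}(2,-1-\omega)$, $\mathrm{hold}(0,-1+\omega)$ | $\mathrm{pass}(1,-1-h)$ |

Every state can be reached from every state. Stage costs lie in $[0,1-\beta]$, so discounted costs lie in $[0,1]$. Escaping everywhere costs $0$, and a profile that waits at $z_1$ costs $1$ from $z_1$.

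**Lemma 4 (Trap).** *Let $\bar\alpha\le\kappa^2$. Suppose that, on an initial interval of times, profiles $\pi^t$ and tables $\bar Q^t$ satisfy*

$$\bar Q^{t+1}=(1-\bar\alpha)\bar Q^t+\bar\alpha Q^{\pi^t},\qquad \bar Q^t(s,\pi^t(s))\le\min_a\bar Q^t(s,a)+\kappa^4.\tag{6}$$

*Suppose that $\bar Q^0$ is at least $H'$ on escapes, lies in $[\kappa,\kappa H]$ on the four loop passes, and is $0$ elsewhere. Then no $\pi^t$ uses an escape.*

*Proof.* We prove two statements by induction on $t$:

- $(A_t)$ The profile $\pi^t$ uses no escape.
- $(B_t)$ If $1-w_t>\kappa^2$, each player passes at some gate under $\pi^t$.

Assume both at all times before $t$. For $m=1,\dots,4$, put $b_m=1$ when $x_m$ holds and $b_m=-1$ when it passes. Extend this by $b_{m+4}=-b_m$.

*Step 1: targets.* Consider a time before $t$, and let $W$ be the best-response cost of player $i$. Then $W(z_j)=1$. At a holding state of $j$,

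$$1\ge W\ge \frac{f}{1-\beta+2\kappa\sigma}=1-O(\kappa).$$

If $s\in\mathcal S_i$ reads $x$, a working action $a$ of either type has target

$$Q^\pi(s,a)=1-\beta+\kappa(d-\sigma)+2\kappa\sigma W(x)+\beta p(s|s,a)W(s).\tag{7}$$

The same formula holds for wait at $z_i$, where $\sigma=0$.

Suppose that $j$ passes at some gate. By always escaping to that gate, player $i$ pays nothing. Hence $W=0$ on $\mathcal S_i$ and at all passing states of $j$. Define the *ideal targets* to be

- $1-\beta+\kappa(d+\sigma b)$ for a working action, where $b$ is the bit of the state that is read;
- $\beta\cdot\mathbf 1\{\text{the destination holds}\}$ for an escape.

The true targets then differ from the ideal ones by $O(\kappa^2)$ on working actions and by $O(\kappa)$ on escapes.

*Step 2: decision rules.* Let $\hat Q^n$ be the table obtained from $\bar Q^0$ by averaging the ideal targets. The times $n$ with $1-w_n\le\kappa^2$ have total weight at most $2\kappa^2$, and all targets lie in $[0,1]$. So for $n\le t$, the difference $\bar Q^n-\hat Q^n$ is $O(\kappa^2)$ on working actions and $O(\kappa)$ on escapes. For small $\kappa$, a working action is therefore not chosen if its $\hat Q$-entry exceeds that of another working action by more than $\kappa\delta$.

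For $m=2,3,4$, let $\kappa y_{m-1}$ be the $\hat Q$-entry of pass minus that of wait at $x_m$. Let $\kappa y_0$ be the entry of pass minus that of $\mathrm{hold}(1,-1)$ at $x_1$. At $x_1$, the entry of wait is never below that of $\mathrm{hold}(1,-1)$. From the table of actions, (5) holds at all times before $t$, with $y_0(0),\dots,y_3(0)\in[1,H]$. Thus Lemma 3 applies.

At a gate $\omega$ and a time $n\ge1$, let $\bar b_n\in[-1,1]$ be the weighted average of the past values of the bit it reads, normalized by $1-w_n$. Then

$$\min_{a\text{ a hold}}\hat Q^n(\omega,a)-\hat Q^n(\omega,\mathrm{pass})=\kappa(1-w_n)\big(h-|\bar b_n-\omega|\big).\tag{8}$$

*Step 3: each gate passes rarely.* Let $T_0\le n<t$. Then $1-w_n\ge1/2$, so by (8) the gate can pass only if $|\bar b_n-\omega|\le h+2\delta\le2h$. Lemma 3(b) gives $|\bar b_n|\le1-2\nu$. Since

$$\bar b_{n+1}-\bar b_n=\frac{\bar\alpha\,(b(n)-\bar b_n)}{1-w_{n+1}},$$

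the average moves monotonically during a steady part, by at least $2\nu\bar\alpha$ per step. So the number of passes at such times $n$ within one stage is at most

$$\frac{2h}{\nu\bar\alpha}+1+\frac{4\delta}{\bar\alpha}\le\frac{3h}{\nu\bar\alpha}.$$

Weights are at most $\bar\alpha$, and they shrink by a factor of at most $0.7$ across each complete stage. These passes therefore have total weight at most $(3h/\nu)(1+\sum_{k\ge0}0.7^k)\le15h/\nu$. The times before $T_0$ have total weight at most $w_t/w_{T_0}\le e^{13L}w_t$.

*Step 4: no escape.* By Step 3, at any state, the $\hat Q^t$-entry of an escape exceeds that of wait by at least

$$w_t(H'-e^{13L})+(2\beta-1)(1-w_t)-15h/\nu\ \ge\ \beta-\tfrac12.$$

For small $\kappa$, this proves $(A_t)$.

*Step 5: some gate passes.* If $1-w_t\ge0.3$, take a gate with $|\bar b_t-\omega|\le h/2$. Then (8) is at least $0.15\kappa h>\kappa\delta$, so this gate passes.

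If $\kappa^2<1-w_t<0.3$, then $t<t'_4$ by Lemma 3(a), and all loop states have held so far. Apply (7) at the gate $\omega=1$, with $W(x)=1-O(\kappa)$. There $d+\sigma$ equals $0$ for every hold and $-h$ for the pass. Also, every hold has a larger probability of staying than the pass, and $W(s)\ge0$. So at each earlier time, the true target of every hold exceeded that of the pass by at least $\kappa h/2$. The corresponding difference in $\bar Q^t$ is at least $(1-w_t)\kappa h/2>\kappa^4$, so this gate passes. This proves $(B_t)$. ∎

**The team and its initialization.** Put $\zeta=\kappa^4/5$. The shifted initial costs $R-q_i^0(s,a)$ are independent and uniform on $[0,2R]$. Call the smallest of these, over the owner's copies of a skeleton action, the *level* of that action. We make the following choices in order.

1. Each escape has one copy. We take $R>1/(1-\gamma)$ so large that all escape levels are at least $H'$ with probability at least $1-\eta/4$. We also arrange that $n_1=\eta R/(16\kappa)$ is an integer, and we set $R_{\max}=(1-\gamma)R$.
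2. Each loop pass has $n_1$ copies. Its level is below $\kappa$ with probability at most $\eta/32$, and above $\kappa H$ with probability at most $e^{-\eta H/32}=\eta/32$. So all four levels lie in $[\kappa,\kappa H]$ with probability at least $1-\eta/4$.
3. Every other action has so many copies that all their levels are at most $\zeta$ with probability at least $1-\eta/4$.
4. We take $M$ so large that the target error in Lemma 1 is at most $\zeta/3$, and that every profile which waits at $z:=z_1$ satisfies the inequality in (2).

For SDES, we also take $K_0$ so large that the conditional mean of each batch estimate is within $\zeta/3$ of its target.

Apply Lemma 2 to the owners' entries, with $\phi(\pi)=-Q^\pi-k_0$. For small $\alpha$, its conclusion holds with probability at least $1-\eta/4$. Let $\bar Q^0$ equal the level on escapes and loop passes, and $0$ elsewhere. Define $\bar Q^t$ by the recursion in (6).

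Shifts common to all entries do not affect comparisons between actions. Each of two compared entries carries an error of at most $2\zeta$, and rounding the levels down to $0$ adds at most $\zeta$. Hence the inequality in (6) holds, with tolerance $5\zeta=\kappa^4$.

By Lemma 4, with probability at least $1-\eta$, player 1 waits at $z_1$ for all $t\le e^{c/\alpha}$. For exact targets and $\lambda=0$, it does so for all $t$. ∎

### A.4 Proof of Theorem 3

Put $u=1-\alpha$ and $\theta=1/\rho$, so that $1-\beta=\beta\theta$. The hypothesis says that either $u>\theta$ or $6\theta^2<u\le\theta$.

The skeleton has states $x_m$, $m\in\mathbb Z/2P\mathbb Z$, with $P$ odd and with alternating owners. Besides wait, the state $x_m$ has the following actions.

- A *pass* costs $0$, moves to $x_{m-1}$ with probability $p_*$, and otherwise stays.
- For each state of the partner, an *escape* moves there at cost $e_*$.

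The *age* of $x_m$ at time $t$ is $k=t-m \bmod P$, and $x_{m-1}$ then has age $k+1$. Each player owns one state of each age. For an integer $n$ chosen below, let $\pi^t$ pass at ages $0,\dots,n-1$ and wait at the other ages.

Let $v_k$ and $l_k$ be a player's best-response costs at its own state of age $k$ and at the partner's state of age $k$. For a $P$-periodic sequence $f$, write $\bar f_k=\alpha\sum_{j\ge0}u^jf_{k-j}$. Along $(\pi^t)$, the averaging recursion has a periodic solution. After the update at age $k$, its entries are

$$\text{wait: }1-\beta+\beta\bar v_k,\qquad \text{pass: }\beta p_*\bar l_{k+1}+\beta(1-p_*)\bar v_k,\qquad \text{escapes: }e_*+\beta\bar l_{k'},$$

where $k'$ runs over all ages. We show that pass is the strict minimizer for $-1\le k\le n-2$, and that wait is the strict minimizer for the other $k$. The periodic tables then generate $(\pi^t)$.

*Case $u>\theta$.* Take $n=1$ and $e_*=0$. Then $v_k=0$ for all $k$, $l_0=0$, and $l_k=1$ otherwise. So $\bar l_k=1-\alpha u^k/(1-u^P)$ for $0\le k<P$, which increases in $k$. Since $\bar l_0\to u$ as $P\to\infty$, we can choose $P\ge3$ with $\bar l_0>\theta$. Then every escape is worse than wait. Any $p_*\in(\theta/\bar l_1,\theta/\bar l_0)$ gives the required strict comparisons between pass and wait.

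*Case $6\theta^2<u\le\theta$.* Here $\theta<1/6$ and $\alpha>5/6$. Put $v=1-2\theta<\beta$. Since $\beta v>1/2$ and $\beta^2>1/2$, there is an odd $n\ge3$ with $\beta^nv\in[1/4,1/2]$. Take $P=n+2$, $p_*=1$ and $e_*=v-\beta^{n+1}v$. Then

$$l_k=\beta^{\,n-2\lceil k/2\rceil}v\quad(0\le k<n),\qquad l_n=l_{n+1}=1,\qquad v_k=\min\{\beta l_{k+1},v\}.$$

Indeed, these numbers solve the Bellman equations: $l_k=\beta v_{k+1}$ for $0\le k<n$, the best escape costs $e_*+\beta l_0=v$, and waiting costs $1-\beta+\beta v_k\ge v_k$.

The entry of wait is at most $1-\beta+\beta v=v+2\beta\theta^2$. The entry of an escape is $v+\beta(\bar l_{k'}-l_0)$, and

$$\bar l_0-l_0\ge\alpha u(1-l_0)>2\theta^2,\qquad \bar l_{k'}-l_0\ge\alpha l_0(\beta^{-2}-1)\ge\alpha\theta/2>2\theta^2\quad(k'\ne0).$$

So every escape is worse than wait.

The entry of wait minus that of pass is $\bar D_k$, where $D_k=1-\beta+\beta v_k-\beta l_{k+1}$. We have

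$$D_k=-(1-\beta)\quad(k=n-1,n),\qquad D_k=(1-\beta)(1-v_k)>0\quad(-1\le k\le n-2).$$

In particular $|D_k|\le1-\beta$ and $D_{-1}\ge(1-\beta)/2$. Now use $\bar D_k=\alpha D_k+u\bar D_{k-1}$ with $u<1/6$. This gives $\bar D_{n-1}<0$, $\bar D_n<0$ and $\bar D_{-1}>0$. By induction, $\bar D_k>0$ for $0\le k\le n-2$.

*Conclusion.* Form $G_M$ with one copy of each pass and escape. By Lemma 1, for large $M$ the periodic tables built from its targets satisfy the same strict comparisons. They are averages of targets, so their entries lie in $(-R,R)$. A sufficiently small perturbation of the initial tables is multiplied by $1-\alpha$ at each step and changes no skeleton action.

Every $\pi^t$ waits at some state, where its skeleton cost is $1$, whereas passing everywhere costs $0$. So for large $M$, no $\pi^t$ is an $\epsilon$-NE. ∎

### A.5 Proof of Theorem 4

Take $H=1$ and $\delta=1/200$ in Lemma 3. Choose $B\ge\max\{2/\nu,\ 1+2e^{13L}/(1-\epsilon)\}$, and then $\kappa>0$ small. Constants in $O(\cdot)$ may depend on $B$, $\gamma$ and $\epsilon$.

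The states are $x_1,\dots,x_4$, with $x_0=x_4$. At $x_m$, the player with the parity of $m$ sends a signal $b\in\{\pm1\}$, and the other chooses $a\in\{\mathrm{safe},\mathrm{bet}\}$. Put $\varsigma_1=-1$ and $\varsigma_2=\varsigma_3=\varsigma_4=1$. The reward is $r_0(b,a)-\kappa\gamma\varsigma_mb/2$. The next state is uniform, except that probability $\kappa\varsigma_mb$ is transferred from $x_m$ to $x_{m-1}$.

We choose $r_0$ so that its mean under the $\epsilon$-greedy policies with base actions $(b,a)$ is

$$0\ \text{ for }(\pm1,\mathrm{safe}),\qquad 1\ \text{ for }(+1,\mathrm{bet}),\qquad -B\ \text{ for }(-1,\mathrm{bet}).$$

This is possible because $\epsilon$-greedy averaging is an invertible linear map. Let $b_m$ be the base signal at $x_m$ for $m=1,\dots,4$, extended by $b_{m+4}=-b_m$.

The bettor does not affect transitions. Its target difference, bet minus safe, is therefore $1/(1-\epsilon)$ if $b_m=1$ and $-B/(1-\epsilon)$ if $b_m=-1$.

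Suppose that no base action is bet. Up to a common constant and an error $O(\kappa)$, a player's best-response value $V$ is $0$ where it signals, and $(1+b)/2$ where its partner signals $b$. By invertibility, both signals have mean $r_0$ equal to zero against the $\epsilon$-greedy policy based on safe. So the signaller's target difference at $x_m$, for $+1$ minus $-1$, is

$$\kappa\gamma\varsigma_m\big(2V(x_{m-1})-2V(x_m)-1\big)=\kappa\gamma\,\big(b_{m-1}+O(\kappa)\big).\tag{9}$$

For small $\kappa$, such a profile is not an $\epsilon$-NE. Indeed, equilibrium would require $b_4=b_3=b_2=b_1=b_0=-b_4$.

Consider initial tables in which all signal differences lie in $(\kappa\gamma/2,\kappa\gamma)$ and all bet differences are below $-2e^{13L}/(1-\epsilon)$. Since $R>B-1$, these tables have a positive probability $2p_0$, which does not depend on $\alpha$ or $\lambda$. Apply Lemma 2 with the exact targets and $\zeta=\kappa\gamma\delta/10$, and work on the event in its conclusion.

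We show by induction that bet is never a base action. Suppose this holds before time $t$. By (9), for small $\kappa$ the signals satisfy (5) before time $t$, where $\kappa\gamma y_{m-1}(0)$ is the initial signal difference at $x_m$. Multiply an averaged bet difference at time $t$ by $1-\epsilon$. By Lemma 3(b), the result is at most $1-2e^{13L}w_t\le-1$ if $t<T_0$, and at most $1-B\nu\le-1$ otherwise. The actual difference is within $4\zeta<1$ of the averaged one, so it is negative.

Thus no $\epsilon$-NE is reached during the period covered by Lemma 2. For small $\alpha$, this event has probability at least $p_0$. ∎

### A.6 Proof of Theorem 5

The first step is the improvement principle of Monderer and Sela (1997), which Oliviers and Vinnicombe (2026) also use for a single agent. Suppose that an update changes player $i$'s base action at $s$ from $a$ to $a'$. The difference $q_i(s,a')-q_i(s,a)$ is at most $0$ before the update and at least $0$ after it. One of these inequalities is strict, because ties are broken in a fixed order. Since $\alpha<1$, it follows that $\tilde q_i^{\,\pi}(s,a')>\tilde q_i^{\,\pi}(s,a)$. By policy improvement, $\sum_sV^\pi(s)$ strictly increases whenever exactly one player changes policy.

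Suppose that $n\ge1$ players would change policy if they updated now. Given that the profile changes at this step, the change is unilateral with probability

$$\frac{n(1-\lambda)\lambda^{n-1}}{1-\lambda^n}\ge\lambda^{N-1}.$$

There cannot be $|\Pi^\epsilon|$ consecutive unilateral changes. So from any tables, fewer than $|\Pi^\epsilon|$ further changes occur with probability at least $\lambda^{(N-1)|\Pi^\epsilon|}$. The expected total number of changes is therefore at most $|\Pi^\epsilon|\lambda^{-(N-1)|\Pi^\epsilon|}$.

If $\pi$ is not an $\epsilon$-NE, there are $i$, $s$ and $a$ with

$$\tilde q_i^{\,\pi}(s,a)-\tilde q_i^{\,\pi}(s,g_i(s))\ge\Delta_0,$$

where $\Delta_0>0$ depends only on the team and $\epsilon$. The profile must change by the time player $i$ has made $k$ updates with $(1-\alpha)^k(2R+\Delta_0)<\Delta_0$. Each stay at a non-equilibrium profile thus has conditional expected length $O(1/(\alpha(1-\lambda)))$. Summing over the stays gives $\mathbb E\tau\le C/\alpha$, and the final profile is an $\epsilon$-NE almost surely. ∎
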